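\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\overline{Reg}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}
\title{A Corrected Regret Bound for Two-Stage Multi-Player Bandits in RIS-Assisted Hybrid Networks via Entry and Exit Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the $\mathcal{O}(\log_2^{1+\delta}T)$ pseudo-regret bound that Tong, Zhang, Fu, Leshem, and Han state for E2Boost, a distributed algorithm that gives each device a reconfigurable intelligent surface (RIS) and a spreading factor (SF). The literal statement cannot be proved. We show that the printed algorithm can have linear regret, and that no algorithm meets the bound at every horizon. We therefore make three local amendments to the algorithm and prove the same inequality, with the same constants, for all large $T$. The proof is short and self-contained. The game phase is analyzed by counting entries into and exits from a few sets of states, with no spanning trees, stationary distributions, or mixing times. For the Thompson sampling (TS) phase, the Cauchy--Schwarz inequality and a geometric series replace the usual estimates of partial binomial sums.
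\end{abstract}

\section{Introduction}
An RIS installed for cellular users is idle part of the time, and Internet-of-Things (IoT) devices can then borrow it. Each device must learn which RIS and SF to use without exchanging messages. Ref.~\cite{tong} treats this as a multi-player multi-armed bandit problem and proposes the E2Boost algorithm, which alternates $\epsilon$-greedy exploration, a game between content and discontent players, and TS. Its main result \cite[Theorem 1]{tong} is an explicit pseudo-regret bound, whose proof imports two substantial analyses.

The first concerns the game. Ref.~\cite{myp} introduces welfare-maximizing content/discontent dynamics and studies them through resistance trees, a method still used in recent work \cite{shah}. Ref.~\cite{got}, the closest earlier analysis, adapts the dynamics to collisions in the game-of-thrones (GoT) algorithm. It estimates the stationary distribution by a tree formula, and then applies a Chernoff bound for Markov chains that involves the mixing time \cite{chung}. Ref.~\cite{kiremitci} needs only Hoeffding's inequality, but its players communicate.

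The second concerns TS. Refs.~\cite{kaufmann,ag} obtain the optimal logarithmic regret for Bernoulli arms, and Ref.~\cite{gupta} extends the method of \cite{ag} to rate selection. The hard step \cite[Lemma 4]{ag} splits a binomial sum into four ranges and relies on sharp estimates of partial binomial sums.

In this paper, we replace both analyses by direct arguments and correct the statement. Our contributions are the following.
\begin{itemize}
\item We show that \cite[Theorem 1]{tong} is false as printed. We prove its inequality for an amended algorithm and large $T$, and the proof gives half the leading constant.
\item We bound the time that the game spends away from the optimal assignment, from any initial state. The only principle used is that the numbers of entries into a set and exits from it differ by at most one.
\item We reduce the hard step of the TS analysis to the sum of a geometric series.
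\end{itemize}

Several ingredients are borrowed. The accounting over epochs follows \cite{got,tong}. The path along which discontent spreads to every player comes from \cite{myp,got}. Balancing flows across a cut is classical \cite{kelly}, and \cite{ellison} earlier used waiting times in place of trees. The decomposition of the TS plays is that of \cite{ag}. Restricting a posterior normalizing integral to a convenient set is a standard device in Bayesian consistency \cite{schwartz}.

Sections II and III fix the model and the target inequality. Section IV presents the amended algorithm and its bound. Section V gives the counterexamples, and Section VI concludes.

\section{System Model}
There are $N$ devices (players), a set $\mathcal K=\{1,\dots,K\}$ of $K\ge N$ RISs, and $M$ SFs with data rates $c_1>\dots>c_M>0$. In each slot, every RIS is busy with probability $P_a$, independently of everything else. A player selects an RIS and then senses it.

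\textbf{Pattern I:} If the selected RIS $k$ is idle, the player transmits through it. Players who share an idle RIS observe a collision and earn nothing. A player $n$ who is alone and uses SF $m$ succeeds with probability $\theta_{n,k,m}$.

\textbf{Pattern II:} If the RIS is busy, the player uses its direct link, which we label $k=0$. No collision occurs, and the success probability is $\theta_{n,0,m}$.

Outcomes are independent and are reported to the sender, and a success with SF $m$ earns $c_m$. From the fading models of \cite{tong}, we retain only that $0<\theta_{n,k,m}<1$.

\section{Problem Formulation}
Let
\[
\mu_{n,k}=\max_m c_m\theta_{n,k,m},\qquad \Delta_{n,k,m}=\mu_{n,k}-c_m\theta_{n,k,m},\qquad \Gamma_{\max}=\max_{n,k}\mu_{n,k}.
\]
An \emph{assignment} is a vector $a\in\mathcal K^N$ with distinct entries. Let $a^*$ maximize $\sum_n\mu_{n,a_n}$. We take $a^*$ to be unique, as is implicit in \cite{tong}; Remark~\ref{rem:ties} covers ties. If $r_n(t)$ is the reward of player $n$ in slot $t$, the pseudo-regret over both patterns is
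\begin{equation}\label{eq:regret}
\Reg=T\sum_n\big((1-P_a)\mu_{n,a_n^*}+P_a\mu_{n,0}\big)-\E\sum_{t\le T}\sum_n r_n(t).
\end{equation}

Write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, with $\kl(x,y)=\infty$ for $y\ge1$, and put
\[
\kappa_{n,k}=\sum_{m:\,\Delta_{n,k,m}>0}\frac{\Delta_{n,k,m}}{\kl(\theta_{n,k,m},\,\mu_{n,k}/c_m)},\qquad L=\log_2\Big(\frac T{\nu_3}+2\Big).
\]
For algorithm parameters $\nu_1,\nu_2,\nu_3>0$, $\delta\ge0$, and small $\varepsilon$, and for $0<\varpi<1$, the claim of \cite[Theorem 1]{tong} is
\begin{equation}\label{eq:target}
\Reg\le N\Gamma_{\max}(1-P_a)\Big(2(\nu_1+\nu_2)L^{1+\delta}+(6NK+1)\nu_3L\Big)+P_a(1+\varpi)\sum_n\kappa_{n,0}\log_2T .
\end{equation}
Here we read the divergence between two arms as in \cite{gupta}, from which \cite{tong} takes the last term. Theorem~\ref{thm:main} and the counterexamples hold under any nonnegative reading.

\section{Amended E2Boost Algorithm}
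\subsection{The Three Phases and Their Amendments}
Epoch $z=1,2,\dots$ consists of three phases, of lengths $\lceil\nu_1z^\delta\rceil$, $\lceil\nu_2z^\delta\rceil$, and $\lceil\nu_32^z\rceil$. We first recall them as listed in \cite[Algorithm 1]{tong}. In every phase, a player who finds its RIS busy performs a TS step on the direct link and updates nothing else.\footnote{One sentence in the prose of \cite{tong} makes such a player discontent. We follow the listing.}

\textbf{$\epsilon$-Greedy Phase:} With probability $\epsilon$, player $n$ explores a uniformly random RIS. Otherwise it selects its current best RIS $k_n^*$. It uses its current best SF, or a random one when $z=1$. Its utility $u_{n,k}$ is the success frequency of its collision-free transmissions through RIS $k$ in all first phases so far. In the first two epochs, $\epsilon=1$. Afterwards, $\epsilon$ is the Wasserstein distance, capped at $1$, between the player's normalized vote counts in the last two game phases.

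\textbf{Game Phase:} A player is either discontent, or content with a baseline RIS. The initial states will not matter. A discontent player selects an RIS uniformly. A content player selects its baseline, except that with probability $\sigma=\varepsilon^\nu$ it \emph{experiments} with a uniformly chosen other RIS. If the selected RIS $k$ is idle, the state is updated by the first rule that applies.
\begin{itemize}
\item After a collision, or if $u_{n,k}=0$, the player becomes discontent.
\item A content player who did not experiment keeps its state.
\item The player \emph{accepts} $k$, i.e., becomes content with baseline $k$, with probability
\[
q_{n,k}=\frac{u_{n,k}}{u_{n,\max}}\,\varepsilon^{u_{n,\max}-u_{n,k}},\qquad u_{n,\max}=\max_{k'\in\mathcal K}u_{n,k'},
\]
and becomes discontent otherwise.
\end{itemize}
If the player is content after this update, it records a \emph{vote} for $k$. At the end of the phase, $k_n^*$ becomes the RIS with the most votes in epochs $\lceil z/2\rceil,\dots,z$.

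\textbf{TS Phase:} The player selects $k_n^*$ and performs TS steps. In a TS step, it draws independent $\hat\theta_m\sim\mathrm{Beta}(\alpha_m+1,\beta_m+1)$ and uses the SF that maximizes $c_m\hat\theta_m$. Here $\alpha_m$ and $\beta_m$ count the successes and failures of SF $m$ in earlier TS steps.

We make three amendments. They leave the schedule, the game dynamics, and the voting rule intact, and they require no communication.
\begin{itemize}
\item[A1)] The exploration rate is never below a constant $\epsilon_{\min}\in(0,1]$, which may be arbitrarily small.
\item[A2)] An exploring player also draws its SF uniformly. The utility is the normalized throughput $u_{n,k}=\max_m (c_m/c_1)\,Q_{n,k,m}/V_{n,k,m}$, where $V_{n,k,m}$ counts the collision-free first-phase transmissions with $(k,m)$, $Q_{n,k,m}$ counts their successes, and $0/0=0$.
\item[A3)] Each link has its own counters $\alpha_m,\beta_m$. A TS step is performed after sensing and uses the counters of the link in use. Collisions do not update them.
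\end{itemize}

\subsection{An Upper Pseudo-Regret Bound}
Let $\nu_0=\sum_n(\max_{k\in\mathcal K}\mu_{n,k}-\mu_{n,a_n^*})/c_1$, and note that $\nu_0<N$. Let $\kappa=\sum_n(\kappa_{n,0}+\kappa_{n,a_n^*})$.

\begin{theorem}\label{thm:main}
Let $P_a<1$ and $\nu>\nu_0$, and let $\varepsilon>0$ be small enough in terms of the network and $\nu$. For any $\nu_1,\nu_2,\nu_3>0$ and $\delta>0$, the amended algorithm satisfies
\begin{equation}\label{eq:main}
\Reg\le N\Gamma_{\max}(1-P_a)\big((\nu_1+\nu_2)L^{1+\delta}+2L\big)+(\kappa+o(1))\ln T ,
\end{equation}
and \eqref{eq:target} holds for all sufficiently large $T$. Both conclusions also hold for $\delta=0$, provided that $\nu_1$ and $\nu_2$ are large enough in terms of the network, $\nu$, $\varepsilon$, and $\epsilon_{\min}$.
\end{theorem}
\begin{IEEEproof}
The complete argument is in Appendix~\ref{app:proof}.
\end{IEEEproof}

\begin{remark}
The choice $\nu=N$ is always admissible. Ref.~\cite{tong} displays no condition on $\nu$, but the GoT analysis that it invokes assumes the corresponding lower bound \cite[Section III-A]{got}. In the remaining case $P_a=1$, only the direct links are used. Lemma~\ref{lem:ts} then gives $\Reg\le(\sum_n\kappa_{n,0}+o(1))\ln T$, which implies \eqref{eq:target} for large $T$ whenever its right side is nonzero.
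\end{remark}

\begin{remark}\label{rem:printed}
For $\nu\ge N$, amendment A2 can be omitted if the RIS and SF choices decouple in the following sense: $a^*$ uniquely maximizes $\sum_nu_{n,a_n}$ for every matrix $u$ with $\min_m\theta_{n,k,m}\le u_{n,k}\le\max_m\theta_{n,k,m}$.
\end{remark}

\begin{remark}\label{rem:ties}
If several assignments are optimal, take $\nu\ge N$ and let player $n$ use the utility $(u_{n,k}+\chi kK^{-n})/(1+\chi)$ with a small enough $\chi>0$. The theorem then holds with one of them as $a^*$. This remark and the previous one are verified at the end of Appendix~\ref{app:proof}.
\end{remark}

\section{Counterexamples}
\subsection{The Printed Algorithm}
The proof in \cite{tong} assumes that exploration is uniform whenever the current assignment is wrong. However, the votes can be stable and wrong at once, and then exploration stops.

\begin{proposition}\label{prop:linear}
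Let $N=M=1$, $K=2$, $P_a=0$, and $\theta_{1,1,1}>\theta_{1,2,1}$. For all $\varepsilon\in(0,1)$, $\nu_1\ge2$, and $\delta,\nu,\nu_2,\nu_3>0$, the printed algorithm has $\liminf_{T\to\infty}\Reg/T>0$.
\end{proposition}
\begin{IEEEproof}
Let $G$ be the event that both of the following occur.
\begin{itemize}
\item In each of the first two $\epsilon$-greedy phases, both RISs are tried, RIS 1 always fails, and RIS 2 always succeeds.
\item RIS 2 is selected at least once in every game phase.
\end{itemize}
Whatever the past, a game slot selects RIS 2 with probability at least $s=\min\{\sigma,1-\sigma\}$. Hence $\Pr(G)$ is at least a positive constant times $\prod_{z\ge1}\big(1-(1-s)^{\nu_2z^\delta}\big)$, which is positive because $\delta>0$.

On $G$, as long as $u_{1,1}=0<u_{1,2}$, each game phase records at least one vote for RIS 2 and none for RIS 1. Thus $k_1^*=2$, and $\epsilon=0$ from epoch 3 on. By induction, $u_{1,1}$ stays zero forever. All TS phases, which fill $T-o(T)$ slots, then use the worse RIS. With a single player, no slot has a negative gap, so
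$\Reg\ge\Pr(G)\,c_1(\theta_{1,1,1}-\theta_{1,2,1})(T-o(T))$.
\end{IEEEproof}

Amendments A2 and A3 have no effect on this network, so A1 cannot be dropped. Two examples with $(c_1,c_2)=(2,1)$ explain the other amendments. Each pair below lists the success probabilities of the two SFs.

For A2, let $N=K=2$. Give player 1 the pairs $(0.8,0.9)$ and $(0.6,0.7)$ on RISs 1 and 2, and give player 2 the pairs $(0.35,0.8)$ and $(0.05,0.5)$. Assignment $(1,2)$ has throughput $2.1$, and $(2,1)$ has $2.0$. Yet, whichever SF each player fixes, the sum of success probabilities is larger by $0.1$ at $(2,1)$. The printed game therefore has the wrong maximizer even with exact estimates.

For A3, let $N=K=1$ and $P_a=1/2$, with $(0.8,0.9)$ on the RIS and $(0.1,0.9)$ on the direct link. With shared counters, the SF is independent of the current pattern. Each slot then loses $0.35$ in expectation.

\subsection{The Horizon and the Case $\delta=0$}
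The restriction to large $T$ and the proviso for $\delta=0$ are needed by every algorithm.

\begin{proposition}
Fix $\nu_1,\nu_2,\nu_3,\delta$, and consider the networks with $N=K=1$, $P_a=0$, and $(c_1,c_2)=(2,1)$, on which $\varepsilon$ plays no role. No algorithm satisfies \eqref{eq:target} on all of them for all $T$. If $\delta=0$, none does so even beyond a network-dependent horizon.
\end{proposition}
\begin{IEEEproof}
We use the standard two-point argument. For $T\ge2$, the right side of \eqref{eq:target} is at most $A\ln^{1+\delta}T$, with $A$ independent of the network. For $0<s<1/4$, take the success probabilities $(1/4\pm s,1/2)$. Let $P_\pm$ be the laws of the history and $R_\pm$ the regrets, and let $W$ count the uses of SF 1. Both gaps equal $2s$.

By the chain rule \cite[Lemma 15.1]{ls},
\[
\mathrm{KL}(P_-\|P_+)=\E_-[W]\,\kl(\tfrac14-s,\tfrac14+s)\le\frac{R_-}{2s}\cdot\frac{64s^2}{3}\le11sR_- .
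\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $P_-(F)+P_+(F^c)\ge\frac12e^{-\mathrm{KL}(P_-\|P_+)}$ for every event $F$. Taking $F=\{W\ge T/2\}$ gives
\[
R_-+R_+\ge\tfrac12\,sT\,e^{-11sR_-}.
\]
With $s=T^{-1/2}$ and $T$ large, this contradicts $R_\pm\le A\ln^{1+\delta}T$. For $\delta=0$, fix $s<1/(11A)$. Then \eqref{eq:target} would give $2A\ln T\ge\frac s2T^{1-11sA}$, which fails for large $T$.
\end{IEEEproof}

\section{Conclusion and Discussion}
This paper showed that the E2Boost bound fails as printed and holds for large horizons after three local amendments. The proof rests on an entry and exit count for the game and a geometric series for TS. As in \cite{got}, the admissible $\varepsilon$ and the horizon from which the bound applies depend on the network. Our constants grow rapidly with $N$, and we have not tried to optimize them. Whether these dynamics admit thresholds of practical size is left open.

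\appendices
\section{Proof of Theorem 1}\label{app:proof}
We use two standard inequalities \cite{hoeffding}. By the Azuma--Hoeffding inequality, if $Y_1,\dots,Y_B$ is an adapted sequence with $|Y_j|\le\Lambda$ and $\E[Y_j\mid\text{past}]\ge\lambda>0$, then
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_jY_j\le0\Big)\le e^{-B\lambda^2/(2\Lambda^2)}.
\end{equation}
By the Chernoff bound, $e^{-j\,\kl(\xi,\theta)}$ bounds $\Pr(\mathrm{Bin}(j,\theta)\ge\xi j)$ when $\xi>\theta$, and it bounds $\Pr(\mathrm{Bin}(j,\theta)\le\xi j)$ when $\xi<\theta$.

Let $E_z$ be the event that $(k_n^*)_n\ne a^*$ in the TS phase of epoch $z$. The first two subsections show that
\begin{equation}\label{eq:summable}
\sum_z2^z\Pr(E_z)<\infty .
\end{equation}
This is trivial for $K=1$, so we assume $K\ge2$ there.

\subsection{The $\epsilon$-Greedy Phase}
For a utility matrix $u$ and an assignment $a$, put
\[
d_u(a)=\sum_n(u_{n,\max}-u_{n,a_n}),\qquad w(a)=\prod_nq_{n,a_n}.
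\]
Call $u$ \emph{accurate} if $|u_{n,k}-\mu_{n,k}/c_1|\le\gamma$ for all $n$ and $k\in\mathcal K$. Since $a^*$ is unique and $\nu>\nu_0$, continuity provides $\gamma,g,u_0\in(0,1)$ such that every accurate $u$ has entries at least $u_0$ and satisfies $d_u(a^*)+g\le\min\{\nu,d_u(a)\}$ for all assignments $a\ne a^*$. Utilities are at most $1$, so $u_0^N\varepsilon^{d_u(a)}\le w(a)\le\varepsilon^{d_u(a)}$. Every accurate $u$ therefore satisfies
\begin{equation}\label{eq:ratio}
\frac{\sigma+\max_{a\ne a^*}w(a)}{w(a^*)}\le2u_0^{-N}\varepsilon^g .
\end{equation}

Fix $(n,k,m)$. Let $I_t$ indicate that first-phase slot $t$ increments $V_{n,k,m}$, and let $X_t\in\{0,1\}$ be the outcome. All players may explore and select a given assignment with $a_n=k$. Hence, by A1 and A2,
\[
\Pr(I_t=1\mid\text{past})\ge p_1:=(1-P_a)(\epsilon_{\min}/K)^N/M.
\]
Apply \eqref{eq:azuma} to the two sequences $Y_t=I_t\big(\gamma\pm(X_t-\theta_{n,k,m})\big)$, with $\lambda=\gamma p_1$ and $\Lambda=2$. If both sums are positive, then $V_{n,k,m}>0$ and $|Q_{n,k,m}/V_{n,k,m}-\theta_{n,k,m}|<\gamma$. Epochs $1,\dots,i$ contain at least $\nu_1(i/2)^{1+\delta}$ first-phase slots, so
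\begin{equation}\label{eq:estimate}
\Pr(u\text{ is inaccurate in epoch }i)\le2NKM\exp\big(-\gamma^2p_1^2\,\nu_1(i/2)^{1+\delta}/8\big).
\end{equation}

\subsection{The Game Phase}
Describe the state by $x\in(\mathcal K\cup\{D\})^N$, where $x_n$ is the baseline of player $n$ if it is content and $x_n=D$ otherwise. For fixed $u$, the states $x(1),x(2),\dots$ at the start of successive slots form a Markov chain. Suppose that $\sigma\le1/2$, and put
\[
p=\big((1-P_a)/(2K)\big)^N.
\]
Any prescribed selections with no experiment occur, with all selected RISs idle, with probability at least $p$. With exactly one experiment, the probability is at least $p\sigma$. All moves prescribed below are understood to be on idle RISs. The letter $C$ denotes constants that depend only on $N$, $K$, and $P_a$.

\begin{lemma}\label{lem:game}
For positive utilities, any initial state, and any integer $h\ge1/\sigma$,
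\[
\E\,\#\{t\le h:x(t)\ne a^*\}\le C\Big(\frac1\sigma+h\,\frac{\sigma+\max_{a\ne a^*}w(a)}{w(a^*)}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\rho(x)=1$ if some player is discontent in $x$, and $\rho(x)=\sigma$ otherwise. For a set $A$ of states, define the weighted time
\[
R(A)=\E\sum_{t\le h}\rho(x(t))\,\mathbb I\{x(t)\in A\},
\]
and let $R$ be its value on the whole state space.

\emph{First, we count entries into $a^*$.} From any $x\ne a^*$, the chain enters $a^*$ within $N$ slots with probability at least $p^N\rho(x)w(a^*)$. For $N=1$, the player just selects and accepts $a_1^*$. For $N\ge2$, use the following moves.
\begin{itemize}
\item If all players are content, player 1 selects the baseline of player 2 and the others keep their baselines. Players 1 and 2 become discontent.
\item While both moods are present, all discontent players select the baseline of one content player, and nobody experiments. The number of discontent players increases.
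\item After at most $N-1$ slots, all players are discontent. They then select $a^*$ and all accept.
\end{itemize}
Each entry is counted in this way for at most $N$ starting times. Leaving $a^*$ requires an experiment, which has probability at most $N\sigma$ per slot. Since entries exceed exits by at most one, running the chain for $h+N$ slots gives
\[
p^Nw(a^*)\big(R-R(\{a^*\})\big)\le N\big(1+N\sigma(h+N)\big).
\]
As $R(\{a^*\})\le\sigma h$ and $\sigma h\ge1$, it follows that
\begin{equation}\label{eq:activity}
R\le C\sigma h/w(a^*).
\end{equation}

\emph{Second, we count exits from partial assignments.} Fix an assignment $a$. For a set $S$ of players, let
\[
A_S=\{x:x_n=a_n\text{ for all }n\in S\},\qquad w_S=\prod_{n\in S}q_{n,a_n}.
\]
Let $S$ be nonempty and pick $n\in S$. From $x\in A_S$, the chain exits $A_S$ in one slot with probability at least $p\rho(x)$. Indeed, if some player is discontent, it can collide with $n$, and otherwise $n$ can experiment.

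Now let $x\notin A_S$, and put $S'=\{i\in S:x_i=a_i\}$, so that $x\in A_{S'}$. To enter $A_S$ in one slot, each $i\in S\setminus S'$ must accept $a_i$. If all players are content, this also takes an experiment. The entry probability is thus at most $\rho(x)w_{S\setminus S'}$. Since exits exceed entries by at most one,
\[
pR(A_S)\le1+\sum_{S'\subsetneq S}R(A_{S'})\,w_{S\setminus S'}.
\]
We have $R(A_\emptyset)=R$, $w_{S\setminus S'}\le1$, and $w_{S'}w_{S\setminus S'}=w_S$. Induction on $|S|$ therefore gives $R(A_S)\le C(1+Rw_S)$.

\emph{Finally, we add up the expected times.} Taking $S$ to be the set of all players, the time at an assignment $a\ne a^*$ is $R(\{a\})/\sigma\le C(1+Rw(a))/\sigma$. The time with some player discontent is at most $R$. In any remaining state other than $a^*$, two content players share a baseline, so the next state has a discontent player with probability at least $p$. The time in these states is thus at most $(R+1)/p$. Summing and applying \eqref{eq:activity} proves the lemma.
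\end{IEEEproof}

With $C$ as in Lemma~\ref{lem:game}, fix $\varepsilon$ so small that $\sigma\le1/2$ and $2Cu_0^{-N}\varepsilon^g\le p/8$. Then fix an integer $H\ge1/\sigma$ with $1+C/\sigma\le pH/8$. By \eqref{eq:ratio}, if $u$ is accurate and $h\ge H$, the expected number of $t\le h+1$ with $x(t)\ne a^*$ is at most $ph/4$, from any initial state.

Give slot $t$ the score $+1$ if $x(t)=a^*$, nobody experiments, and the selected RISs are idle. Give it $-1$ if $x(t+1)\ne a^*$, and $0$ otherwise. For accurate $u$, the expected score of $h\ge H$ slots is at least
\[
p(h-ph/4)-ph/4\ge ph/2.
\]
In a slot of score $+1$, every player $n$ votes for $a_n^*$. A vote for any other RIS occurs only in a slot of score $-1$. Hence a positive total score over epochs $\lceil z/2\rceil,\dots,z$ rules out $E_z$.

Suppose that $\nu_2(z/2)^\delta\ge H$. Cut each game phase of these epochs into blocks whose lengths lie between $H$ and $2H$. There are $B\ge\nu_2(z/2)^{1+\delta}/(2H)$ blocks. Let $Y_j$ be the score of block $j$ if the utility matrix in force is accurate, and $Y_j=H$ otherwise. This matrix is determined before the block starts, so \eqref{eq:azuma} applies with $\lambda=pH/2$ and $\Lambda=2H$. It gives $\Pr(\sum_jY_j\le0)\le e^{-Bp^2/32}$. Adding \eqref{eq:estimate} for $\lceil z/2\rceil\le i\le z$, we obtain
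\[
\Pr(E_z)\le(2NKMz+1)\exp\big(-\omega\min\{\nu_1,\nu_2\}\,z^{1+\delta}\big),
\]
where $\omega>0$ does not depend on $z,\nu_1,\nu_2,\nu_3$. For $\delta>0$, this holds for all large $z$ and proves \eqref{eq:summable}. For $\delta=0$, it proves \eqref{eq:summable} once $\min\{\nu_1,\nu_2\}\ge\max\{H,1/\omega\}$.

\subsection{The TS Phase}
\begin{lemma}\label{lem:ts}
Run $T$ TS steps on a single link with success probabilities $\theta_m\in(0,1)$, and let $\mu=\max_mc_m\theta_m$. The number $W_m$ of plays of a suboptimal SF $m$ satisfies
\[
\limsup_{T\to\infty}\frac{\E W_m}{\ln T}\le\frac1{\kl(\theta_m,\mu/c_m)}.
\]
\end{lemma}
\begin{IEEEproof}
Draw the outcome sequence of each SF in advance. Let $*$ be an optimal SF. Choose $\theta_m<\xi<b<\min\{1,\mu/c_m\}$, and set $y=c_mb/c_*$, so that $0<y<\theta_*$.

\emph{First, we count the plays of $m$ with $\hat\theta_m\le b$.} Let $\ell_j(x)=x^{s_j}(1-x)^{j-s_j}$, where $s_j$ is the number of successes among the first $j$ outcomes of $*$. After $j$ plays of $*$, the odds of $\hat\theta_*\le y$ against $\hat\theta_*>y$ are
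\[
O_j=\int_0^y\ell_j\Big/\int_y^1\ell_j .
\]
Let $U$ be the event that $c_i\hat\theta_i\le c_*y$ for all $i\ne*$. A play of the kind being counted requires $U$ and $\hat\theta_*\le y$, whereas $U$ and $\hat\theta_*>y$ force a play of $*$. Given the past, $U$ is independent of $\hat\theta_*$. The conditional probability of a counted play is therefore at most $O_j$ times that of a play of $*$. For each $j$, SF $*$ is played at most once with current count $j$. The expected number of counted plays is thus at most $\sum_j\E O_j$.

Fix $y'\in(y,\theta_*)$. The Cauchy--Schwarz inequality gives $(y'-y)^2\le\int_y^{y'}\ell_j\cdot\int_y^{y'}1/\ell_j$, and hence
\[
O_j\le\frac1{(y'-y)^2}\int_0^y\!\int_y^{y'}\frac{\ell_j(x)}{\ell_j(v)}\,dv\,dx .
\]
The outcomes are independent, so
\[
\E\frac{\ell_j(x)}{\ell_j(v)}=\Big(\theta_*\frac xv+(1-\theta_*)\frac{1-x}{1-v}\Big)^j=\Big(1-\frac{(v-x)(\theta_*-v)}{v(1-v)}\Big)^j .
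\]
The base lies in $(0,1)$ for $x<v<\theta_*$. Summing the geometric series yields
\[
\sum_{j\ge0}\E O_j\le\frac1{(y'-y)^2(\theta_*-y')}\int_0^y\!\int_y^{y'}\frac{dv\,dx}{v-x}<\infty,
\]
where the integral converges because $v-x\ge\sqrt{(v-y)(y-x)}$.

\emph{Second, we count the plays of $m$ with $\hat\theta_m>b$.} Suppose that $m$ has been played $j$ times so far, with $s$ successes, and let $J=\ln T/\kl(\xi,b)$. At most $J+1$ plays have $j\le J$. The expected number with $s>\xi j$ is at most $\sum_je^{-j\,\kl(\xi,\theta_m)}<\infty$. In any other step, $j>J$ and $s\le\xi j$. The draw $\hat\theta_m$ is distributed as the $(s+1)$-th smallest of $j+1$ independent uniform variables, so
\[
\Pr(\hat\theta_m>b\mid\text{past})=\Pr(\mathrm{Bin}(j+1,b)\le s)\le\Pr(\mathrm{Bin}(j,b)\le\xi j)\le e^{-j\,\kl(\xi,b)}\le1/T .
\]
Altogether, $\E W_m\le J+\mathcal O(1)$. Now let $\xi\downarrow\theta_m$ and $b\uparrow\min\{1,\mu/c_m\}$.
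\end{IEEEproof}

\subsection{The Total Pseudo-Regret}
Whether a slot is a collision-free TS step on link $(n,k)$ is determined before the Beta variables are drawn. By A3, these steps form an initial segment, of length at most $T$, of a run as in Lemma~\ref{lem:ts}. Their gaps $\Delta_{n,k,m}$ are nonnegative, so the expected sum of these gaps is at most $(\kappa_{n,k}+o(1))\ln T$.

In every slot, each player is in Pattern II with conditional probability $P_a$. The Pattern II part of \eqref{eq:regret} is therefore exactly the expected sum of the gaps on the direct links.

The Pattern I part is at most $(1-P_a)N\Gamma_{\max}$ in any slot. In the TS phase of epoch $z$, outside $E_z$, there are no collisions, and this part equals the expected sum of the gaps on the links $(n,a_n^*)$. If $Z$ epochs have started by time $T$, it follows that
\[
\Reg\le(1-P_a)N\Gamma_{\max}\sum_{z\le Z}\Big((\nu_1+\nu_2)z^\delta+2+\lceil\nu_32^z\rceil\Pr(E_z)\Big)+(\kappa+o(1))\ln T .
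\]
Since $T\ge\nu_3(2^Z-2)$, we have $Z\le L$. Together with \eqref{eq:summable}, this proves \eqref{eq:main}.

The right side of \eqref{eq:target} contains a second copy of $(1-P_a)N\Gamma_{\max}(\nu_1+\nu_2)L^{1+\delta}$. For $\delta>0$ and large $T$, this copy exceeds the terms of order $\log T$ in \eqref{eq:main}. For $\delta=0$, it does so once $\nu_1+\nu_2>2+\kappa/((1-P_a)N\Gamma_{\max})$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{The Variants in Remarks \ref{rem:printed} and \ref{rem:ties}}
Only the first subsection depends on how the utilities are formed.

For Remark~\ref{rem:printed}, call $u$ accurate if it is within $\gamma$ of the stated box of matrices. Compactness of the box gives $\gamma,g,u_0$, and hence \eqref{eq:ratio}. Let $I_t$ indicate a collision-free transmission of player $n$ through RIS $k$. Applying \eqref{eq:azuma} to $I_t(\gamma+X_t-\min_m\theta_{n,k,m})$ and $I_t(\gamma+\max_m\theta_{n,k,m}-X_t)$ gives \eqref{eq:estimate}.

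For Remark~\ref{rem:ties}, distinct assignments have distinct sums $\sum_na_nK^{-n}$. For small $\chi$, the matrix $(\mu_{n,k}/c_1+\chi kK^{-n})/(1+\chi)$ thus has a unique maximizing assignment, and this assignment is optimal for $\mu$. Measuring accuracy against this matrix leaves the proof unchanged.

\end{document}
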